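# Robust Markowitz Portfolio Selection with an Intractable Claim in Incomplete and Convexly Constrained Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou and Xu solved the problem of minimizing the worst-case variance of an investment payoff plus a claim whose dependence on the market is unknown. They assumed a complete, unconstrained market and a known distribution for the claim. We allow any closed convex set of square integrable payoffs, and any family of claim distributions with bounded variances and means bounded below. For targets in the relative interior of the attainable range, their formula remains valid at a least favorable signed pricing kernel and a least favorable averaged quantile, both of which exist. The optimal payoff is the limit of a sequence of classical mean-variance hedges. It is piecewise algebraic in the kernel when a nondegenerate list of $2n$ moments is all that is known. Ignoring the claim increases the worst-case variance by a factor of at most $4/3$, and this constant is sharp. For linear markets with a riskless payoff and a known claim distribution, we determine exactly where the frontier is linear.

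**Key words.** mean-variance problem, intractable claim, incomplete market, portfolio constraints, partial information, quantile formulation

**AMS subject classifications.** 91G10, 91G80, 49N15

## 1. Introduction

In the framework of Markowitz [19], an investor fixes her expected terminal wealth and makes its variance as small as she can. Hou and Xu [15] added an *intractable claim* to this wealth: a reward or loss whose distribution is known, but whose dependence on the market is not. Their investor minimizes the worst-case variance. Their main result [15, Theorem 5.3] expresses the optimal payoff through a concave envelope built from the quantiles of the claim and of the pricing kernel. It requires a complete market, unconstrained trading and full knowledge of the claim's distribution.

The model has since been developed in several directions. Wang, Yue, and Huang [22] treat a jump-diffusion market. Li, Xu, and Zhou [18] and Chen and Xu [6] treat robust and $\alpha$-robust expected utility in complete markets. Guan, Liang, and Ma [12] add distributional ambiguity to the utility problem. Claims known only through a few moments were proposed in [15] and, according to its abstract, are considered in Hou's thesis [14].

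Quantile methods are less developed in incomplete markets, since a rearrangement of an attainable payoff need not be attainable. He and Zhou [13] handle deterministic coefficients, for which one kernel serves all investors. The closest general work is that of Bernard and Sturm [5], who study cost-efficiency by a minimax over kernels. They consider increasing preferences, which the variance criterion is not, and unconstrained portfolios.

This paper removes all three hypotheses of [15, Theorem 5.3]. The attainable payoffs form any closed convex subset of $L^2$. The law of the claim ranges over any family with bounded variances and means bounded below. We prove the following.

1. For every target in the relative interior of the attainable range, a concave dual problem has a maximizer, and the formula of Hou and Xu at any maximizer gives the unique optimal payoff (Theorem 5.1).
2. The optimal payoff can be constructed without knowing that maximizer, by a sequence of classical mean-variance hedges. Their squared errors sum to at most the largest variance of the claim (Theorem 5.2).
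3. If only the first $2n$ moments are known and their Hankel matrix is positive definite, then the payoff in item 1 is determined by the kernel and one polynomial of degree at most $2n$ (Theorem 5.3).
4. The classical Markowitz payoff, which uses no information on the dispersion of the claim, is optimal up to the factor $4/3$. No smaller factor works, even for Black–Scholes markets and bounded claims (Theorem 5.4).
5. For linear markets with a riskless payoff and a known claim distribution, the efficient frontier is strictly convex up to an explicit threshold, possibly infinite, and linear afterwards. If the variance-optimal kernel has no atoms, we also find the optimal payoff for large targets up to a vanishing error (Theorem 6.1).

Least favorable completions go back to [17, 8], and convex duality for constrained quadratic hedging is developed in [9]. To use this idea here, we first fix the adversary's quantile by a minimax argument in which quantiles are averaged. We then separate the market from a level set of the objective. The separating functional defines a complete market with the same optimizer, and rearrangement is legitimate there.

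Section 2 states the problem and section 3 rewrites its objective in terms of quantiles. Section 4 solves the problem for a fixed kernel. Section 5 contains the main results, section 6 treats the frontier, and section 7 concludes. The longer proofs are in the appendices.

**Notation.** The probability space $(\Omega,\mathcal F,\mathbf P)$ is atomless, and $\mathcal F_T\subseteq\mathcal F$ is the market information at maturity. We write $X^\circ=X-\mathbf E[X]$, and $L^2_0$ for the centered elements of $L^2_{\mathcal F_T}$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbf P)$ or $L^2(0,1)$, according to context. The right-continuous quantile of $X$ is $Q_X$, and $\mathcal Q$ is the closed convex cone of square integrable quantiles with integral zero. "Increasing" and "decreasing" are meant weakly.

For a proper lower semicontinuous convex function $g$ on a Hilbert space, $\operatorname{prox}_g(z)$ is the minimizer of $\frac12\|x-z\|^2+g(x)$. Standard facts of convex analysis are taken from [4].

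## 2. Problem formulation

### 2.1. Market model

We describe the market by the set $\mathcal A$ of payoffs attainable from the investor's initial wealth. Our only assumption is that **$\mathcal A$ is a nonempty closed convex subset of $L^2_{\mathcal F_T}$.**

*Example 2.1.* In a Brownian filtration, let
$$
dX(t)=[r(t)X(t)+\pi(t)^\top B(t)]\,dt+\pi(t)^\top\sigma(t)\,dW(t),\qquad X(0)=x>0 .
$$
The coefficients are bounded and progressively measurable, and $\sigma\sigma^\top$ is uniformly positive definite. There may be fewer stocks than Brownian motions. Portfolios are square integrable and take values in a closed convex set containing $0$. One may also require $X(\cdot)\ge0$.

The set $\mathcal A$ of terminal values is convex. The pair $(X,\sigma^\top\pi)$ solves a backward equation with a Lipschitz driver, so the a priori estimate of [10] gives
$$
\mathbf E\Big[\sup_{t\le T}|X(t)-X'(t)|^2+\int_0^T|\pi-\pi'|^2dt\Big]\le C\,\|X(T)-X'(T)\|^2 \tag{1}
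$$
for any two admissible pairs. Convergent payoffs therefore have convergent portfolios and wealth processes, and $\mathcal A$ is closed.

Single-period markets with finitely many assets and polyhedral constraints are also covered. For closedness in semimartingale markets, see [9].

### 2.2. Investment problem

The investor knows only that the law of the claim belongs to a nonempty family $\mathcal P$. Let $\mathcal R$ be the set of all $\mathcal F$-measurable random variables with law in $\mathcal P$. We assume throughout that
$$
s^2:=\sup_{Y\in\mathcal R}\mathbf{Var}(Y)<\infty,\qquad \inf_{Y\in\mathcal R}\mathbf E[Y]>-\infty .
$$
The worst-case mean of $X+Y$ equals a target $\varpi$ exactly when $\mathbf E[X]=d:=\varpi-\inf_{Y\in\mathcal R}\mathbf E[Y]$. The attainable values of $d$ form the interval $I=\{\mathbf E[X]:X\in\mathcal A\}$.

**Definition 2.1.** *For $d\in I$, let $\mathcal A_d=\{X\in\mathcal A:\mathbf E[X]=d\}$. The robust problem is*
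$$
V(d)=\inf_{X\in\mathcal A_d}J(X),\qquad J(X):=\sup_{Y\in\mathcal R}\mathbf{Var}(X+Y). \tag{2}
$$

We write $K=\mathcal A_d-d$, a closed convex subset of $L^2_0$. The problem of [15] is the case where $\mathcal P$ is a singleton and $\mathcal A=\{X:\mathbf E[\rho_0X]=x\}$ for a positive nonconstant kernel $\rho_0$.

## 3. Static problem and its quantile formulation

We use the following classical facts; see, e.g., [11, Appendix A].

**Lemma 3.1.** *For every $X\in L^2_{\mathcal F}$ there is an $\mathcal F$-measurable uniform random variable $U$ with $X=Q_X(U)$. Moreover, $\mathbf E[XY]\le\langle Q_X,Q_Y\rangle$ for all $X,Y\in L^2_{\mathcal F}$.*

Consequently, for $q\in\mathcal Q$,
$$
h_q(X):=\langle Q_X,q\rangle=\max\{\mathbf E[XY]:Q_Y=q\}.
$$
The function $h_q$ is convex, $\|q\|$-Lipschitz, and unchanged when a constant is added to $X$. It is nonnegative, because two increasing functions on $(0,1)$ have nonnegative covariance.

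Let $\mathcal K$ be the closed convex hull in $L^2(0,1)\times\mathbb R$ of
$$
\{(Q_{Y^\circ},\mathbf{Var}(Y)):Y\in\mathcal R\}.
$$
Every $(q,v)\in\mathcal K$ satisfies $q\in\mathcal Q$ and $\|q\|^2\le v\le s^2$, so $\mathcal K$ is weakly compact. We keep $v$ as a separate coordinate because variance can be lost under averaging and weak limits. Put
$$
J_{q,v}(X)=\mathbf{Var}(X)+2h_q(X)+v .
$$

**Lemma 3.2.** *We have*
$$
J(X)=\max_{(q,v)\in\mathcal K}J_{q,v}(X)\ \ge\ \mathbf{Var}(X)+s^2. \tag{3}
$$
*The function $g:=\frac12(J-\mathbf{Var})$ is convex and $s$-Lipschitz. For each $d\in I$, problem (2) has a unique solution $\overline X$.*

*Proof.* We have $\mathbf{Var}(X+Y)=\mathbf{Var}(X)+2\mathbf E[XY^\circ]+\mathbf{Var}(Y)$. Maximizing over all $Y$ with a given law yields $J_{q,v}(X)$ with $(q,v)=(Q_{Y^\circ},\mathbf{Var}(Y))$. This expression is continuous and affine in $(q,v)$. Its supremum is therefore unchanged on passing to $\mathcal K$, where it is attained.

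The inequality in (3) follows from $h_q\ge0$. The properties of $g$ follow from $g=\max_{\mathcal K}(h_q+v/2)$. Finally, $J=\|\cdot\|^2+2g$ is continuous, coercive and strictly convex on $K$. ∎

## 4. Relaxation method

Fix $\rho\in L^2_{\mathcal F_T}$, of arbitrary sign, and $q\in\mathcal Q$. Define
$$
\varphi_{\rho,q}(t)=\int_t^1\big(\mathbf E[\rho]-Q_\rho(1-u)-q(u)\big)\,du,\qquad t\in[0,1],
$$
and let $\delta_{\rho,q}$ be its concave envelope. For a uniform $U$ with $\rho=Q_\rho(U)$, set
$$
X_{\rho,q}=d-\delta_{\rho,q}'(1-U). \tag{4}
$$

**Proposition 4.1.** *The payoff $X_{\rho,q}$ is a decreasing $1$-Lipschitz function of $\rho$ and does not depend on the choice of $U$. For every $v$, it is the unique minimizer of*
$$
J_{q,v}(X)+2\mathbf E[\rho X]\qquad\text{over }X\in L^2_{\mathcal F_T}\text{ with }\mathbf E[X]=d .
$$
*The minimum equals $v-\|\delta_{\rho,q}'\|^2+2d\,\mathbf E[\rho]$.*

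The proof is in Appendix B. The minimization follows the relaxation argument of [23, 15]. The Lipschitz property ensures that (4) is $\mathcal F_T$-measurable even when $U$ is not. The same structure is known for projections in the convex order [1, 2].

## 5. Least favorable kernel and optimal solution

Let $c(\rho)=\sup_{X\in\mathcal A}\mathbf E[\rho X]\in(-\infty,\infty]$. This is the least budget that buys every attainable payoff in a fictitious complete market with kernel $\rho$. Define
$$
\Phi(\rho,q,v)=v-\int_0^1\delta_{\rho,q}'(t)^2\,dt+2\big(d\,\mathbf E[\rho]-c(\rho)\big).
$$
By Proposition 4.1, $\Phi$ is an infimum of affine functions minus a convex function, so it is jointly concave.

**Theorem 5.1.** *Let $d$ lie in the relative interior of $I$. Then*
$$
V(d)=\max\big\{\Phi(\rho,q,v):\ \rho\in L^2_{\mathcal F_T},\ (q,v)\in\mathcal K\big\}. \tag{5}
$$
*A triple $(\rho,q,v)$ in this domain is a maximizer if and only if*
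$$
X_{\rho,q}\in\mathcal A,\qquad \mathbf E[\rho X_{\rho,q}]=c(\rho),\qquad J(X_{\rho,q})=J_{q,v}(X_{\rho,q}). \tag{6}
$$
*For every maximizer, the unique optimal payoff is*
$$
\overline X=d-\delta_{\rho,q}'(1-U),
$$
*which is a decreasing $1$-Lipschitz function of $\rho$.*

We call the first component of a maximizer a *least favorable kernel*.

*Proof.* *Step 1: the lower bound.* If $c(\rho)=\infty$, then $\Phi=-\infty$. Otherwise, Proposition 4.1 and (3) give
$$
\Phi(\rho,q,v)\le J_{q,v}(\overline X)+2\big(\mathbf E[\rho\overline X]-c(\rho)\big)\le J_{q,v}(\overline X)\le J(\overline X)=V(d). \tag{7}
$$

*Step 2: the quantile.* The function $J_{q,v}(X)$ is convex and continuous in $X\in\mathcal A_d$. It is affine and weakly continuous in $(q,v)$ on the weakly compact convex set $\mathcal K$. Under these conditions, Sion's theorem [21] permits the exchange of infimum and maximum. Thus some $(q,v)\in\mathcal K$ satisfies
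$$
V(d)=\inf_{X\in\mathcal A_d}J_{q,v}(X)\le J_{q,v}(\overline X)\le V(d).
$$
Hence $\overline X$ minimizes $J_{q,v}$ on $\mathcal A_d$, with value $V(d)$.

*Step 3: the kernel.* The function $d'\mapsto\inf_{\mathcal A_{d'}}J_{q,v}$ is finite and convex on $I$. It has a subgradient $\lambda$ at the relative interior point $d$. Therefore $\overline X$ minimizes $f(X):=J_{q,v}(X)-\lambda\mathbf E[X]$ over $\mathcal A$.

Since $f$ is convex and continuous on all of $L^2_{\mathcal F_T}$, the subdifferential sum rule applies to $f$ and the indicator of $\mathcal A$. It gives $\rho\in L^2_{\mathcal F_T}$ with
$$
-2\rho\in\partial f(\overline X),\qquad \mathbf E[\rho(X-\overline X)]\le0\quad\text{for all }X\in\mathcal A .
$$
The second relation says that $c(\rho)=\mathbf E[\rho\overline X]$. The first implies that $\overline X$ minimizes $J_{q,v}(X)+2\mathbf E[\rho X]$ among all $X$ of mean $d$. So (7) holds with equality throughout, which proves (5).

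*Step 4: the maximizers.* For any maximizer, all the inequalities in (7) are equalities. The first forces $\overline X=X_{\rho,q}$, by uniqueness in Proposition 4.1, and the other two give (6). Conversely, (6) and Proposition 4.1 yield $\Phi(\rho,q,v)=J(X_{\rho,q})\ge V(d)$. ∎

*Remark 5.1.* If $d$ is an endpoint of $I$, the theorem applies after replacing $\mathcal A$ by $\mathcal A_d$.

*Remark 5.2.* Suppose that $\mathcal P$ is a singleton and $\mathcal A=\{X:\mathbf E[\rho_iX]=x_i,\ i=1,\dots,N\}$. Such a market arises when one of $N$ unhedgeable regimes is revealed just after time $0$ and trading is complete thereafter. The function $c$ is finite exactly on the span of the $\rho_i$. The solution is therefore (4) with $\rho=\sum_i\mu_i\rho_i$, where $(\mu_i)$ is any solution of the $N$ budget equations, and such a solution exists. The case $N=1$ gives [15, Theorem 5.3].

### 5.1. Construction by classical hedges

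The optimal payoff can be found without solving (5). Let $\Pi$ be the projection of $L^2_0$ onto $K$. For $M\in L^2_0$, the payoff $d+\Pi(-M)$ minimizes $\mathbf{Var}(X+M)$ over $\mathcal A_d$, so it is the classical mean-variance hedge of the tractable claim $M$. Regard $g$ as a function on $L^2_0$, and define
$$
M_0=0,\qquad X_j=\Pi(-M_j),\qquad Z_j=X_j+M_j,\qquad M_{j+1}=Z_j-\operatorname{prox}_g(Z_j).
$$
When $\mathcal P$ is a singleton with centered quantile $q$, the last step is explicit: $\operatorname{prox}_g(Z)=X_{-Z,q}-d$ by Proposition 4.1. The scheme is of Dykstra type; see [3].

**Theorem 5.2.** *For every $d\in I$,*
$$
\sum_{j=0}^\infty\|d+X_j-\overline X\|^2\le s^2 .
$$

*Proof.* By the sum rule, there is $\overline M\in\partial g(\overline X^\circ)$ such that, with $\overline Z=\overline X^\circ+\overline M$, the vector $-\overline Z$ is normal to $K$ at $\overline X^\circ$. Lemma 3.2 gives $\|\overline M\|\le s$.

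The vector $-Z_j$ is normal to $K$ at $X_j$. Hence $\langle Z_j-\overline Z,X_j-\overline X^\circ\rangle\le0$, and
$$
\|M_j-\overline M\|^2\ge\|Z_j-\overline Z\|^2+\|X_j-\overline X^\circ\|^2 .
$$
Also $M_{j+1}\in\partial g(\operatorname{prox}_g(Z_j))$, so $\langle M_{j+1}-\overline M,\operatorname{prox}_g(Z_j)-\overline X^\circ\rangle\ge0$. The two vectors in this product add up to $Z_j-\overline Z$. Thus $\|Z_j-\overline Z\|\ge\|M_{j+1}-\overline M\|$, and summing over $j$ completes the proof. ∎

In Example 2.1, estimate (1) shows that the hedging portfolios converge to the optimal portfolio, with summable squared errors.

### 5.2. Claims known through their moments

Let $\mathcal P$ consist of all laws with moments $m=(m_1,\dots,m_{2n})$. After a translation we may take $m_1=0$. Put $m_0=1$, and assume that the Hankel matrix $(m_{i+j})_{0\le i,j\le n}$ is positive definite. For $a\in\mathbb R^{2n}$, define
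$$
p_a(y)=\sum_{k=1}^{2n}a_ky^k,\qquad p_a^*(x)=\sup_y\{xy-p_a(y)\}.
$$

**Theorem 5.3.** *Let $\mathcal P$ be as above and let $d$ lie in the relative interior of $I$. Let $\rho$ be a least favorable kernel and $Z=\mathbf E[\rho]-\rho$. The convex function*
$$
\Lambda(a)=a\cdot m+\mathbf E\Big[\inf_x\big\{\tfrac12x^2+p_a^*(x)-Zx\big\}\Big]
$$
*attains its minimum on $\mathbb R^{2n}$. If $\overline X$ is not constant, then for every minimizer $a$ the convex envelope $\check p$ of $p_a$ is finite and continuously differentiable, and*
$$
\overline X=d+\check p'(M),\qquad\text{where } M\text{ is the unique solution of }\ M+\check p'(M)=Z .
$$
*The envelope $\check p$ coincides with $p_a$ outside at most $n-1$ bounded intervals, on each of which it is affine.*

The proof is in Appendix B. In a complete market $\rho$ is a multiple of the given kernel, so the solution involves only $2n+1$ constants. For example, with known skewness and kurtosis, the payoff is obtained from a cubic equation, apart from at most one flat piece. We claim no novelty for $n=1$, where $J(X)=(\|X^\circ\|+s)^2$.

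### 5.3. The cost of ignoring the claim

Let $\widehat X=d+X_0$ be the classical Markowitz payoff, which minimizes $\mathbf{Var}(X)$ over $\mathcal A_d$.

**Theorem 5.4.** *For every $\mathcal A$ and $\mathcal P$ as in section 2, and every $d\in I$,*
$$
V(d)\le J(\widehat X)\le\tfrac43\,V(d).
$$
*The constant $4/3$ cannot be lowered, even within the class of complete Black–Scholes markets and bounded claims with known distribution.*

The proof is in Appendix B. Its completion of a square resembles the variational proof of the price of anarchy $4/3$ for affine congestion games [7].

## 6. Mean-variance frontier

In this section $\mathcal P$ is a singleton with centered quantile $q$, so $s=\|q\|$. The market is linear and has a riskless payoff $x_0\in\mathbb R$:
$$
\mathcal A=x_0+\mathcal G .
$$
Here $\mathcal G$ is a closed subspace of $L^2_{\mathcal F_T}$ with $1\notin\mathcal G$ and $\mathcal G\not\subseteq L^2_0$. This includes the market of [15], but completeness is not required.

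Let $\widehat\rho$ be the variance-optimal kernel, that is, the projection of $1$ onto $\mathcal G^\perp$ normalized to have mean one. Let $\mathcal L=(\mathcal G+\mathbb R)\cap L^2_0$ be the closed space of centered replicable payoffs. Put
$$
\xi=1-\widehat\rho\in\mathcal L,\qquad \kappa=\|\xi\|,\qquad b=\langle Q_\xi,q\rangle .
$$
For $G\in\mathcal G$ we have $\langle\xi,G^\circ\rangle=\mathbf E[G]$. Hence $\kappa>0$, and for $d=x_0+e$,
$$
K=\{X\in\mathcal L:\langle\xi,X\rangle=e\}.
$$
We study the efficient branch $e\ge0$. The other branch follows by changing the signs of the payoff and the claim. Define
$$
S(e)=\sqrt{V(x_0+e)},\qquad \ell(e)=\frac{e+b}{\kappa}.
$$

Call the claim *aligned* if $q=f\circ Q_\xi$ a.e. for an increasing Lipschitz function $f$ with $f(\xi)\in\mathcal L$. Such an $f$ is determined on the support of $\xi$, so there is a least possible Lipschitz constant $L_0$. Set $e^*=L_0\kappa^2-b$ for an aligned claim, and $e^*=\infty$ otherwise. Note that $e^*\ge0$, since in the aligned case $b=\mathbf{Cov}(\xi,f(\xi))\le L_0\kappa^2$.

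**Theorem 6.1.** *Under the assumptions of this section, the following hold.*

(i) *$S$ is convex and increasing on $[0,\infty)$, and $\ell^2\le S^2\le\ell^2+s^2-b^2/\kappa^2$.*

(ii) *$S(e)=\ell(e)$ if and only if $e\ge e^*$. On $[0,e^*)$, the function $S$ is strictly convex.*

(iii) *Suppose that the distribution function $F_\xi$ is continuous. Let $\widehat Y=q(F_\xi(\xi))$, let $\widehat Y_{\mathcal L}$ be its projection onto $\mathcal L$, and let $\varepsilon=\|\widehat Y-\widehat Y_{\mathcal L}\|$. Then $S^2\ge\ell^2+\varepsilon^2$, and as $e\to\infty$,*
$$
S(e)^2-\ell(e)^2\to\varepsilon^2,\qquad
\Big\|\overline X-\Big(x_0+e+\frac{e+b}{\kappa^2}\,\xi-\widehat Y_{\mathcal L}\Big)\Big\|\to0 .
$$

The proof is in Appendix B.

*Remark 6.1.* In a complete market with differentiable quantiles, the sufficiency of $e\ge e^*$ is [15, Theorem 6.1]. Nonlinearity near $e=0$ is asserted without proof in [15, Remark 6.2]. Part (ii) shows that the condition is also necessary and excludes any other linear piece. For instance, $\xi$ is bounded above in a Black–Scholes market, so a nondegenerate Gaussian claim makes the entire efficient branch strictly convex.

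*Remark 6.2.* The kernel in Theorem 5.1 cannot in general be taken to be the classical one. In the complete market with kernel $\widehat\rho$, part (iii) holds with the same $\ell$ and with error zero. So if $\varepsilon>0$, no multiple of $\widehat\rho$ is least favorable for large $e$. This already happens for one period, one Gaussian asset with nonzero excess return, and a two-valued claim.

## 7. Concluding remarks

The formula of Hou and Xu extends to closed convex markets and to partial information about the claim, once it is evaluated at a least favorable kernel and quantile. These are characterized by (6). We do not give them in closed form for every market, and the kernel need not be positive. Theorem 5.2 constructs the payoff without them, and Theorem 5.4 gives the exact worst-case loss from stopping at the first step.

The sharp loss after a fixed number of further steps remains open. So does the case of a claim that is revealed gradually while trading continues.

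## Appendix A. One lemma

**Lemma A.1.** *Let $Q,q\in\mathcal Q$, $\zeta=Q-q$ and $\varphi(t)=\int_t^1\zeta(u)\,du$. Let $\delta$ be the concave envelope of $\varphi$, and let $\overline Q=-\delta'$, with the right derivative. Then $\overline Q=\psi\circ Q$ a.e. for an increasing $1$-Lipschitz function $\psi$. Moreover, $\overline Q\in\mathcal Q$, and*
$$
\langle R,\zeta-\overline Q\rangle\le0\quad\text{for all }R\in\mathcal Q,\qquad\text{with equality for }R=\overline Q. \tag{8}
$$

*Proof.* The function $D=\delta-\varphi$ is continuous and nonnegative, and it vanishes at $0$ and $1$. The function $\overline Q$ is increasing, and it is constant on each component of $\{D>0\}$. The one-sided derivatives of $D$ are $\zeta(u\pm)-\overline Q(u\pm)$. At a zero $u\in(0,1)$ of $D$, we therefore have
$$
\zeta(u-)\le\overline Q(u-),\qquad \overline Q(u+)\le\zeta(u+).
$$

Let $E$ be the set of common continuity points of $Q$ and $\overline Q$. Take $t_1<t_2$ in $E$ with $\overline Q(t_1)<\overline Q(t_2)$. Then $D$ has a first zero $u_1$ and a last zero $u_2$ in $[t_1,t_2]$. We have $\overline Q(t_1)=\overline Q(u_1-)$ and $\overline Q(t_2)=\overline Q(u_2+)$. Since $q$ is increasing,
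$$
\overline Q(t_2)-\overline Q(t_1)\le\zeta(u_2+)-\zeta(u_1-)\le Q(u_2+)-Q(u_1-)\le Q(t_2)-Q(t_1).
$$
The resulting bound is trivial when $\overline Q(t_1)=\overline Q(t_2)$. It follows that
$$
\psi(z)=\inf_{t\in E}\big\{\overline Q(t)+(z-Q(t))^+\big\}
$$
is increasing and $1$-Lipschitz, with $\psi\circ Q=\overline Q$ on $E$. In particular, $\overline Q\in L^2(0,1)$. Its integral is $\delta(0)-\delta(1)=0$.

Now let $R\in\mathcal Q$. We have $|D(t)|\le\sqrt t\,\|D'\|$. Also $\sqrt t\,R(t)\to0$ as $t\to0$, since $R$ is monotone and square integrable. The same holds at the other endpoint. Integration by parts thus has no boundary terms, and
$$
\langle R,\zeta-\overline Q\rangle=\int_0^1RD'\,dt=-\int_{(0,1)}D\,dR\le0 .
$$
For $R=\overline Q$, the measure $dR$ is carried by $\{D=0\}$, which gives equality. ∎

## Appendix B. Proofs

**Proof of Proposition 4.1.** Let $Z=\mathbf E[\rho]-\rho$. Then $Q_Z(t)=\mathbf E[\rho]-Q_\rho(1-t)$ a.e., and $Z=Q_Z(1-U)$. Lemma A.1 with $Q=Q_Z$ gives $X_{\rho,q}=d+\psi(Z)$, and this payoff has mean $d$.

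For $X\in L^2_0$, the objective at $d+X$ equals $v+2d\,\mathbf E[\rho]$ plus
$$
\|X\|^2+2h_q(X)-2\langle Z,X\rangle\ \ge\ \|Q_X\|^2-2\langle Q_X,\zeta\rangle\ \ge\ \|Q_X\|^2-2\langle Q_X,\overline Q\rangle\ \ge\ -\|\overline Q\|^2 .
$$
The first two inequalities use Lemma 3.1 and (8). For $X=\psi(Z)$ we have $Q_X=\overline Q$ and $\langle Z,X\rangle=\langle Q_Z,\overline Q\rangle$, so all three are equalities. Uniqueness follows from strict convexity. ∎

**Proof of Theorem 5.3.** Put $\eta(X)=\sup_{Y\in\mathcal R}\mathbf E[XY]$, so that $J=\mathbf{Var}+2\eta+m_2$.

*Step 1.* We adapt the duality argument for moment problems [16] to show that
$$
\eta(X)=\min_a\big\{a\cdot m+\mathbf E[p_a^*(X)]\big\},\qquad X\in L^2_{\mathcal F_T}. \tag{9}
$$
The inequality "$\le$" follows from $XY\le p_a(Y)+p_a^*(X)$.

Let $\mathcal M\subset\mathbb R^{2n}$ be the convex set of moment vectors of probability laws. Every vector with a positive definite Hankel matrix belongs to $\mathcal M$ [20, Chapter 9], so $m$ is an interior point. For $m'\in\mathcal M$, let $\Theta(m')$ be the supremum of $\int xy\,d\gamma$ over laws $\gamma$ on $\mathbb R^2$ whose first marginal is the law of $X$ and whose second marginal has moments $m'$.

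The function $\Theta$ is finite by the Cauchy–Schwarz inequality, and it is concave because such laws can be mixed. By Lemma 3.1, $\Theta(m)=\eta(X)$. Let $a$ be a supergradient of $\Theta$ at $m$. Then every bounded $Y$ satisfies
$$
\mathbf E[XY-p_a(Y)]\le\eta(X)-a\cdot m .
$$
Enumerate the rationals as $y_1=0,y_2,\dots$, and let $Y$ maximize $Xy-p_a(y)$ over the first $N$ of them. Monotone convergence gives $\mathbf E[p_a^*(X)]\le\eta(X)-a\cdot m$, which proves (9).

*Step 2.* On $L^2_{\mathcal F_T}$, let
$$
F(X)=\tfrac12\|X\|^2+\eta(X)-\langle Z,X\rangle .
$$
Let $(\rho,q,v)$ be a maximizer of (5). We have $J\ge J_{q,v}$, with equality at $\overline X^\circ$. Hence Proposition 4.1 shows that $\overline X^\circ$ is the unique minimizer of $F$ on $L^2_0$. Adding a constant $k$ to an element of $L^2_0$ raises $F$ by $k^2/2$. So $\overline X^\circ$ is the unique minimizer on the whole space.

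By (9), $F=\min_aF_a$, where
$$
F_a(X)=a\cdot m+\mathbf E\big[\tfrac12X^2+p_a^*(X)-ZX\big].
$$
The integrand is jointly convex in $(a,X)$, so $\Lambda$ is convex. If $p_a^*\equiv\infty$, then $F_a\equiv\infty$ and $\Lambda(a)=\infty$. Otherwise the integrand is minimized pointwise by $X_a=\operatorname{prox}_{p_a^*}(Z)$. This is a Lipschitz function of $Z$, so it is square integrable, and $\Lambda(a)=F_a(X_a)=\min F_a$.

Thus $\inf\Lambda=\min F$, and the infimum is attained by any $a$ that is optimal in (9) for $\overline X^\circ$. For every minimizer $a$ of $\Lambda$ we get $F(X_a)\le F_a(X_a)=\min F$. Hence $X_a=\overline X^\circ$.

*Step 3.* If $\overline X$ is not constant, then $p_a^*$ is finite at two different points. So $p_a$ has even degree at least two and a positive leading coefficient. Its convex envelope $\check p=p_a^{**}$ replaces $p_a$ by a common tangent on each component of $\{\check p<p_a\}$, and these components are bounded. In particular, $\check p$ is continuously differentiable.

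By Rolle's theorem, each component contains two zeros of $p_a''$, so there are at most $n-1$ components. Finally, Moreau's identity gives $X_a=Z-M$ with $M=\operatorname{prox}_{\check p}(Z)$, that is, $M+\check p'(M)=Z$. ∎

**Proof of Theorem 5.4.** The first inequality holds because $\widehat X$ is feasible. Let $X=\overline X^\circ$, and let $Y$ be the centered version of any element of $\mathcal R$. Then $V(d)\ge\|X+Y\|^2$, and (3) gives $V(d)\ge\|X\|^2+\|Y\|^2$. Averaging these bounds and expanding,
$$
\begin{aligned}
V(d)&\ge\|X\|^2+\langle X,Y\rangle+\|Y\|^2\\
&=\tfrac34\|X_0+Y\|^2+\big\|X-\tfrac32X_0+\tfrac12Y\big\|^2+3\langle X-X_0,X_0\rangle .
\end{aligned}
$$
The last term is nonnegative, because $X_0$ is the element of least norm in the convex set $K$. Taking the supremum over $Y$ gives $V(d)\ge\frac34J(\widehat X)$.

For sharpness, take a Black–Scholes market with zero interest rate and initial wealth $x$. Its kernel $\rho$ has $\log\rho\sim N(-\alpha^2/2,\alpha^2)$, and we let $\alpha\to\infty$. Under the measure $\widetilde{\mathbf P}$ with density $e^{-\alpha^2}\rho^2$, the variable $\log\rho$ is normal with variance $\alpha^2$. Choose $k$ with $\widetilde{\mathbf P}(\rho>k)=2/3$. Then $\widetilde{\mathbf P}(|\log(\rho/k)|\le C)\to0$ for every $C$. Set
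$$
\gamma=\sqrt3\,e^{-\alpha^2/2},\qquad A=\gamma(\rho-k)^+,\qquad B=\gamma\min(\rho,k).
$$
The means of $A$ and $B$ lie in $[0,\gamma]$, so they tend to zero. Moreover,
$$
\mathbf E[A^2]=3\widetilde{\mathbf E}\big[((1-k/\rho)^+)^2\big]\to2,\qquad
\mathbf E[B^2]=3\widetilde{\mathbf E}\big[\min(1,k/\rho)^2\big]\to1 .
$$
Since $\mathbf E[(A+B)^2]=3$, we also have $\mathbf E[AB]\to0$.

Let the claim have the law of $-B$, and let $d=x+\frac12\mathbf{Cov}(\rho,A)$. The payoff $d-\frac12A^\circ$ is feasible and comonotonic with $-B$. Therefore
$$
V(d)\le\mathbf{Var}(\tfrac12A+B)\to\tfrac32 .
$$
The set $K$ is a hyperplane in $L^2_0$ with normal $(A+B)^\circ=\gamma\rho^\circ$, and it contains $-\frac12A^\circ$. Hence $X_0=-\beta(A+B)^\circ$, where
$$
\beta=\frac{\mathbf{Cov}(A/2,\,A+B)}{\mathbf{Var}(A+B)}\to\frac13 .
$$
It follows that
$$
J(\widehat X)\ge\mathbf{Var}\big(\beta A+(1+\beta)B\big)\to\tfrac29+\tfrac{16}9=2 .
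$$
So $J(\widehat X)/V(d)\to4/3$. ∎

**Proof of Theorem 6.1.** Write $\mu=(e+b)/\kappa^2$. Choose a uniform $U$ with $\xi=Q_\xi(U)$, and put $\widehat Y=q(U)$. This agrees with the definition in (iii) when $F_\xi$ is continuous. Note that $\langle\xi,\widehat Y\rangle=b$.

(i) On $L^2_0$, the function $\sqrt J=\sup_{Y\in\mathcal R}\|\cdot+Y^\circ\|$ is convex, so $S$ is convex. By (3), $S\ge s=S(0)$, so $S$ is increasing. Every $X\in K$ satisfies
$$
\kappa\sqrt{J(X)}\ge\kappa\|X+\widehat Y\|\ge\langle\xi,X+\widehat Y\rangle=e+b, \tag{10}
$$
which is the lower bound. The upper bound is the value of $J$ at $e\xi/\kappa^2\in K$.

(ii) Suppose that $S(e)=\ell(e)$, and let $X=\overline X^\circ$. Equality in (10) gives $X+\widehat Y=\mu\xi$, so $\widehat Y\in\mathcal L$. We also have
$$
\|Q_X+q\|=\ell(e),\qquad \langle Q_\xi,Q_X+q\rangle\ge e+b .
$$
Equality in the Cauchy–Schwarz inequality then gives $Q_X+q=\mu Q_\xi$. Since $Q_X$ is increasing,
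$$
0\le q(t_2)-q(t_1)\le\mu\big(Q_\xi(t_2)-Q_\xi(t_1)\big),\qquad t_1<t_2 .
$$
As in Lemma A.1, $q=f\circ Q_\xi$ for an increasing $\mu$-Lipschitz function $f$, and $f(\xi)=\widehat Y\in\mathcal L$. Thus the claim is aligned and $L_0\le\mu$, that is, $e\ge e^*$.

Conversely, let $e\ge e^*$, and take $f$ with Lipschitz constant $L_0\le\mu$. Then $X=\mu\xi-f(\xi)$ lies in $K$ and is comonotonic with $f(\xi)$. Hence $J(X)=\mu^2\kappa^2=\ell(e)^2$.

For strict convexity, suppose that $S$ is affine on $[e_1,e_2]$, where $0\le e_1<e_2$. Let $X^{(1)},X^{(2)}$ be the centered optimizers at the endpoints. Let $Y$ have quantile $q$ and be comonotonic with their average. Then
$$
S\big(\tfrac{e_1+e_2}2\big)\le\big\|\tfrac12(X^{(1)}+X^{(2)})+Y\big\|\le\tfrac12\|X^{(1)}+Y\|+\tfrac12\|X^{(2)}+Y\|\le\tfrac12S(e_1)+\tfrac12S(e_2),
$$
and all these inequalities are equalities. So the vectors $X^{(i)}+Y$ are nonnegative multiples of a single vector, and their norms are $S(e_i)$. Consequently,
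$$
S(e_2)-S(e_1)=\|X^{(2)}-X^{(1)}\|\ge\frac{e_2-e_1}\kappa=\ell(e_2)-\ell(e_1).
$$
By (i), $S-\ell$ is convex, nonnegative and tends to zero at infinity. Such a function is strictly decreasing as long as it is positive. Hence $S(e_1)=\ell(e_1)$, so $e_1\ge e^*$.

(iii) Let $X^e=\mu\xi-\widehat Y_{\mathcal L}$, which belongs to $K$. For $X\in K$, the decomposition
$$
X+\widehat Y=(X-X^e)+\mu\xi+(\widehat Y-\widehat Y_{\mathcal L})
$$
is orthogonal. Applying it to $\overline X^\circ$ and to $X^e$ gives
$$
\|\overline X^\circ-X^e\|^2+\ell(e)^2+\varepsilon^2\le S(e)^2\le J(X^e)=\ell(e)^2+\varepsilon^2+2r(e), \tag{11}
$$
where $r(e)=h_q(X^e)-\langle X^e,\widehat Y\rangle$. It remains to show that $r(e)\to0$.

Write $X^e=Q_{X^e}(U_e)$ with $U_e$ uniform, and let $Y_e=q(U_e)$. Since $\langle\xi,Y_e\rangle\le b$,
$$
0\le r(e)=\mu\langle\xi,Y_e-\widehat Y\rangle-\langle\widehat Y_{\mathcal L},Y_e-\widehat Y\rangle\le s\,\|Y_e-\widehat Y\| .
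$$
Along any sequence $e\to\infty$, we have $X^e/\mu\to\xi$ almost surely. The distribution functions $F_e$ of $X^e/\mu$ therefore converge uniformly to the continuous function $F_\xi$. Since
$$
F_e\big((X^e/\mu)-\big)\le U_e\le F_e(X^e/\mu),
$$
we get $U_e\to F_\xi(\xi)$ almost surely. The function $q$ has only countably many discontinuities, so $Y_e\to\widehat Y$ almost surely. All these variables have the same square integrable law, so the convergence also holds in $L^2$. Thus $r(e)\to0$, and (11) gives both limits. ∎
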